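\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qb}{\bar{\mathcal{Q}}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{e}}
\newcommand{\hx}{\hat{\xi}^{(i)}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\gap}{gap}

\title{Sharp Error Bounds and an Optimal Hierarchy for\\ Two-Stage Conic Optimization with Zero-One Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex approximations of two-stage conic problems with $M$ zero-one random parameters and a Wasserstein ball of radius $\varepsilon$ around $N$ samples. Subramanyam, El Tonbari and Kim showed that lift-and-project approximations become exact as $N\varepsilon\to0$. We prove that $\varepsilon\to0$ suffices, and we determine their worst-case error on the hypercube with the Hamming metric. Let $L$ bound the effect of one failure on the relaxed loss, and let $R\ge L$ bound the effect of all failures. For $\varepsilon\le1/2$, the error at level $t$ is exactly $L\varepsilon(1-t/M)$ for the Lov\'asz-Schrijver and Sherali-Adams hierarchies. It is $\Theta(\varepsilon\min\{L,RM/t^2\})$ for the sum-of-squares hierarchy, up to levels linear in $M$. We then give a smaller hierarchy, with $O(M^t)$ conic blocks per sample, whose error is at most $\varepsilon LR/(R+tL)$ in every dimension. When $R/L$ is an integer, this bound is optimal in both its constant and its exponent: under the Strong Exponential Time Hypothesis, no algorithm improves it by a constant factor in time $M^{t+1-\eta}$.
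\end{abstract}

\section{Motivation}

Component failures in power grids and transport networks are naturally described by a random vector with support $\Xi\subseteq\{0,1\}^M$. Failures are rare, so the observations $\hat\xi^{(1)},\dots,\hat\xi^{(N)}$ miss most of the states that matter. Subramanyam, El Tonbari and Kim~\cite{SEK} therefore propose to solve
\begin{equation}\label{eq:dro}
v^\star=\inf_{x\in\mathcal X}\Big\{c(x)+\sup_{\mathbb P\in\mathcal P}\E_{\mathbb P}[\Q(x,\tilde\xi)]\Big\},\quad
\Q(x,\xi)=\inf_{y\in\mathcal Y}\big\{q(\xi)^\top y: W(\xi)y\ge T(x)\xi+h(x)\big\}.
\end{equation}
Here $\mathcal P$ consists of the distributions on $\Xi$ within type-1 Wasserstein distance $\varepsilon$ of the empirical distribution, for a given norm $\norm{\cdot}$. The set $\mathcal X$ is compact and convex, $\mathcal Y$ is a proper cone, and $c$, $T$, $h$ are componentwise convex. The maps $q(\xi)=q_0+Q\xi$ and $W(\xi)=W_0+\sum_j\xi_jW_j$ are affine.

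Problem~\eqref{eq:dro} is NP-hard. The method of~\cite{SEK} rewrites it using convex hulls of mixed-integer conic sets, and replaces each hull by level $t$ of a lift-and-project hierarchy. Its guarantee~\cite[Theorem~5]{SEK} is that the error vanishes as $N\to\infty$, provided that $N\varepsilon_N\to0$.

This condition excludes the radii of order $\sqrt{N^{-1}\log N}$ used in the confidence bound~\cite[Theorem~1]{SEK}. The guarantee also says nothing about a fixed radius, or about the benefit of raising $t$. That benefit can be small even with two recourse variables.

\begin{example}\label{ex:two}
Let $\Xi=\{0,1\}^M$ carry the $1$-norm, let every sample be zero, and write $|\xi|=\sum_j\xi_j$. There is no first-stage decision, and
\[
\Q(\xi)=\min_{y\ge0}\big\{(M+|\xi|)y_1+(M+1-|\xi|)y_2:\ y_1+y_2\ge1\big\}=M+\min\{|\xi|,1-|\xi|\}.
\]
Then $v^\star=M$. For $\varepsilon\le1/2$, level $t$ of the Lov\'asz-Schrijver hierarchy returns $M+\varepsilon(1-t/M)$ (see Appendix~\ref{app:example}). With $M=100$, five levels remove only $5\%$ of the error of the continuous relaxation. The hierarchy of Section~\ref{sec:new} is exact at level one.
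\end{example}

\section{Accuracy of Convex Approximations for Discrete Rare Events}

We ask how much accuracy each level of a hierarchy provides, and how much any method could provide at the same cost.

\subsection{Choice of error scales}

The answers depend on two constants, defined in Section~\ref{sec:rep}. The \emph{sensitivity} $L$ bounds the effect of one failure on the relaxed loss. The \emph{range} $R$ bounds the effect of any number of failures. In a network, one may think of $L$ as the cost of losing a link and of $R$ as the cost of serving no demand. The ratio $R/L$ may then stay moderate as the number of links grows, and we seek error bounds that decay with $t$ uniformly in $M$.

We speak of the \emph{Hamming setting} when $\Xi=\{0,1\}^M$ and $\norm{\cdot}=\norm{\cdot}_1$.

\subsection{Contributions}

The closest work is~\cite{SEK}. Its penalty reformulation was developed further in~\cite{Sub,LefSub}. Other approaches to two-stage Wasserstein problems include copositive reformulations~\cite{HK}, cutting planes~\cite{BFK}, and methods for type-$\infty$ balls~\cite{Xie,BSS}. Linhares and Swamy~\cite{LinSwa} obtain multiplicative guarantees for covering and location problems from approximation algorithms for the inner maximization. We know of no earlier error bound for~\eqref{eq:dro} in terms of the level of a hierarchy. Sum-of-squares bounds on the hypercube are available for polynomials of bounded degree~\cite{SL} and for particular symmetric problems~\cite{LPWY,KPW}, but a recourse function need not have either structure.

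Several of our tools come from elsewhere. The estimate $L\varepsilon$ at level zero is the usual Lipschitz bound for Wasserstein balls~\cite{MEK}. The link between hierarchies and query algorithms is developed in~\cite{KLW}. Our sum-of-squares certificate follows the quantum search schedule of de Wolf~\cite{dW}, which builds on~\cite{BCWZ,GW}. The polynomial estimate in the matching lower bound follows Klauck, \v{S}palek and de Wolf~\cite{KSW}. Our new hierarchy uses the branching pattern of limited discrepancy search~\cite{HG}, and it resembles Bienstock's disjunctive formulations for knapsack sets~\cite{Bie}. Our hardness proof extends lower bounds for parameterized set cover~\cite{PW,KLM,Lin}, which correspond to the case $R=L$; codes are used there to create gaps~\cite{KLM,KN}.

Our results are as follows.
\begin{enumerate}
\item For every support and norm, and under the assumptions of~\cite{SEK}, we replace $N\varepsilon_N\to0$ by $\varepsilon_N\to0$. This cannot be weakened (Theorem~\ref{thm:consistent}).
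\item In the Hamming setting, we find the exact worst-case error of the Lov\'asz-Schrijver and Sherali-Adams hierarchies for every level and radius (Theorem~\ref{thm:ls}). We also find that of the sum-of-squares hierarchy up to absolute constants (Theorem~\ref{thm:sos}).
\item We construct a hierarchy centered at the samples whose error is at most $\varepsilon LR/(R+tL)$ in the same setting. It requires no knowledge of $L$ or $R$, and it extends to other norms and supports (Theorem~\ref{thm:main}).
\item We show that this bound is optimal among all algorithms, under the Strong Exponential Time Hypothesis. This identifies the exact exponent of $M$ needed for a given accuracy (Theorem~\ref{thm:hard} and Corollary~\ref{cor:exponent}).
\end{enumerate}

Section~\ref{sec:rep} sets up the relaxations, Section~\ref{sec:lift} analyzes the classical hierarchies, and Section~\ref{sec:new} presents the new one. The complexity analysis and the proofs appear in the appendices.

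\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. The vector of ones is $\one$, the $j$th unit vector is $\one_j$, and the indicator vector of $J\subseteq[M]$ is $\one_J$. The letter $\zeta$ denotes a binary vector, whereas $\xi$ may be fractional. The falling factorial is $s^{\underline r}=s(s-1)\cdots(s-r+1)$.

\section{Conic Representations and Their Relaxations}\label{sec:rep}

As in~\cite{SEK}, we assume the following.
\begin{itemize}
\item[\textbf{(A1)}] Each $\zeta\in\Xi$ admits $y\in\operatorname{int}\mathcal Y$ with $W(\zeta)y>0$.
\item[\textbf{(A2)}] The loss $\Q$ is finite on $\mathcal X\times\Xi$.
\end{itemize}
Linear programming duality gives~\cite[Lemma~1]{SEK}
\begin{equation}\label{eq:dual}
v^\star=\inf_{x\in\mathcal X,\,\alpha\ge0}\ c(x)+\alpha\varepsilon+\frac1N\sum_{i=1}^N\sigma_i(x,\alpha),\qquad
\sigma_i(x,\alpha)=\max_{\zeta\in\Xi}\big\{\Q(x,\zeta)-\alpha\norm{\zeta-\hx}\big\}.
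\end{equation}

A \emph{representation} consists of a closed convex set $\mathcal S\subseteq[0,1]^M\times\mathbb R^n$ and linear functions $g_x$, $x\in\mathcal X$, such that the \emph{relaxed loss}
\[
\Qb(x,\xi)=\sup_w\{g_x(\xi,w):(\xi,w)\in\mathcal S\}
\]
equals $\Q(x,\xi)$ on $\Xi$ and $-\infty$ on $\{0,1\}^M\setminus\Xi$. We regard the representation as part of the instance. Let
\[
\Z_i^0=\{z=(\xi,w,\tau):(\xi,w)\in\mathcal S,\ \tau\ge\norm{\xi-\hx}\},
\]
and let $\Z_i$ be its subset on which $\xi$ is binary. Any family $\mathcal R$ of sets with $\Z_i\subseteq\mathcal R_i\subseteq\Z_i^0$ yields the conservative approximation
\begin{equation}\label{eq:relax}
v(\mathcal R)=\inf_{x\in\mathcal X,\,\alpha\ge0}\ c(x)+\alpha\varepsilon+\frac1N\sum_{i=1}^N\sup_{z\in\mathcal R_i}\{g_x(\xi,w)-\alpha\tau\}.
\end{equation}
Its error is $\gap(\mathcal R)=v(\mathcal R)-v^\star\ge0$. The gap also bounds the suboptimality in~\eqref{eq:dro} of any minimizer $x$ of~\eqref{eq:relax}. It is zero for $\mathcal R_i=\operatorname{cl\,conv}\Z_i$, which is the convex hull reformulation~\cite[Theorem~2]{SEK}.

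\subsection{Linearized and penalty representations}

We recall the representations of~\cite[Section~3]{SEK}. Each also contains linear inequalities describing $\Xi$. The \emph{linearized} one uses a valid bound $\bar\lambda$ on the dual variables. It has $w=(\lambda,\Lambda)$, objective $g_x=\langle T(x),\Lambda\rangle+h(x)^\top\lambda$, and constraints
\begin{equation}\label{eq:mcc}
q(\xi)-W_0^\top\lambda-\sum_jW_j^\top\Lambda\one_j\in\mathcal Y^*,\qquad
0\le\Lambda\le\bar\lambda\xi^\top,\qquad
0\le\lambda\one^\top-\Lambda\le\bar\lambda(\one-\xi)^\top.
\end{equation}

The others dualize a recourse problem in which $\xi$ enters only the objective. The \emph{penalty} representation, for constant $W$ and $T$, replaces $\xi$ in the constraints by a variable $y'\in[0,1]^M$ and adds the cost $\rho((\one-2\xi)^\top y'+\one^\top\xi)$. The \emph{indicator} representation applies when $\xi_j=1$ forces an affine constraint $f_j(y)\ge0$ to hold with equality, and it adds the cost $\rho\,\xi^\top f(y)$. We take $\rho$ large enough to be exact on $\mathcal X\times\Xi$; see~\cite{LefSub} on choosing such penalties. Problems with only objective uncertainty need no penalty, and correspond to $\rho=0$ below.

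\begin{lemma}\label{lem:calm}
If $\zeta\in\Xi$ and $y$ is feasible for $\Q(x,\zeta)$, then
$\Qb(x,\xi)\le q(\zeta)^\top y+L(x,y)\norm{\xi-\zeta}_1$ for all $\xi\in[0,1]^M$, where
\[
L(x,y)=\norm{Q^\top y}_\infty+
\begin{cases}
\max_j\sum_l\bar\lambda_l\,|(T(x)\one_j-W_jy)_l|&\text{(linearized)},\\
\rho&\text{(penalty)},\\
\rho\norm{f(y)}_\infty&\text{(indicator)}.
\end{cases}
\]
\end{lemma}

\begin{theorem}[Consistency for all vanishing radii]\label{thm:consistent}
Fix any support, any norm and one of these representations. For each $\eta>0$ there is a finite $L_\eta$, independent of $N$, the samples and $\varepsilon$, such that every family $\mathcal R$ satisfies
\[
\gap(\mathcal R)\le\eta+L_\eta\varepsilon.
\]
Hence the gap tends to zero, uniformly over the samples, whenever $\varepsilon_N\to0$.
\end{theorem}
\begin{proof}
Both statements are proved in Appendix~\ref{app:proofs}.
\end{proof}

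In Example~\ref{ex:two}, the condition $\varepsilon_N\to0$ is also necessary at every Lov\'asz-Schrijver level $t<M$.

\subsection{Sensitivity and range}

Our quantitative results use constants $L,R>0$ with the following properties, for all $x\in\mathcal X$ and $\xi\in[0,1]^M$.
\begin{itemize}
\item[\textbf{(B1)}] $\Qb(x,\xi)\le\Q(x,\zeta)+L\norm{\xi-\zeta}_1$ for every $\zeta\in\Xi$.
\item[\textbf{(B2)}] $\Qb(x,\xi)\le\Q(x,\hx)+R$ for every $i\in[N]$.
\end{itemize}
Lemma~\ref{lem:calm} supplies values of $L$. For instance, $L=\rho$ is valid for the penalty representation with constant $q$.

Condition (B1) implies (B2) with $R=LM$, but much smaller values can hold. Suppose that $q$ and $W$ are constant and $\one\in\Xi$. In the indicator representation, weak duality with $f(y)=0$ gives $\Qb(x,\xi)\le\Q(x,\one)$. The same holds in the linearized representation if $T(x)\ge0$, since $\Lambda\le\lambda\one^\top$. In both cases we may take $R=\sup_{x,i}\{\Q(x,\one)-\Q(x,\hx)\}$. This is the true additional cost of a complete failure, and it does not depend on $\rho$ or $\bar\lambda$.

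\section{Error of Lift-and-Project Approximations}\label{sec:lift}

Fix a sample $i$, and let $\C$ be the closed cone generated by $\{1\}\times\Z_i^0$. We write its elements as $(u,z)$. We use the conic forms of the classical hierarchies; see~\cite{CI}.

\subsection{Lov\'asz-Schrijver and Sherali-Adams approximations}

Put $\C^0=\C$. A point $(u,z)$ belongs to $\C^t$ if, for every $j\in[M]$, it is a sum of points $(u^{j0},z^{j0})$ and $(u^{j1},z^{j1})$ of $\C^{t-1}$, such that
\[
\xi^{j0}_j=0,\qquad \xi^{j1}_j=u^{j1},\qquad \xi^{j1}_k=\xi^{k1}_j\qquad(j,k\in[M]).
\]
The Lov\'asz-Schrijver relaxation~\cite{LS} used in~\cite{SEK} is $\mathrm{LS}^t_i=\{z:(1,z)\in\C^t\}$. Its semidefinite version $\mathrm{LS}^t_+$ also requires, in each round, that the matrix with columns $(u,\xi)$ and $(u^{j1},\xi^{j1})$, $j\in[M]$, be positive semidefinite.

Next, consider linear maps $\ell$ that send each function $\chi:\{0,1\}^M\to\mathbb R$ to a vector $\ell(\chi)=(u(\chi),\xi(\chi),w(\chi),\tau(\chi))$, with $\xi_j(\chi)=u(\zeta_j\chi)$ for all $j$. A family $\mathcal F$ of nonnegative functions containing $1$ defines the relaxation
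\begin{equation}\label{eq:mult}
\{z:\ \text{some such $\ell$ has }\ell(1)=(1,z)\text{ and }\ell(\chi)\in\C\text{ for all }\chi\in\mathcal F\}.
\end{equation}
The Sherali-Adams relaxation~\cite{SA}, denoted $\mathrm{SA}^t$, takes for $\mathcal F$ the indicators of subcubes that fix at most $t$ coordinates.

\begin{theorem}[Exact worst-case error]\label{thm:ls}
In the Hamming setting with \textup{(B1)}, let $0\le t\le M$ and $\mathcal R\in\{\mathrm{LS}^t,\mathrm{LS}^t_+,\mathrm{SA}^t\}$. Then
\[
\gap(\mathcal R)\le L\Big(1-\frac tM\Big)\min\Big\{\varepsilon,\frac M2\Big\}.
\]
For every $M,t,L,\varepsilon$, an instance with linear recourse attains equality. If $\varepsilon\le1/2$, it can be chosen to have two recourse variables and to satisfy \textup{(B2)} with $R=L/2$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

\subsection{Sum-of-squares approximation}

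Let $\Sigma_t$ be the cone of functions on $\{0,1\}^M$ that are sums of squares of polynomials of degree at most $t$. Taking $\mathcal F=\Sigma_t$ in~\eqref{eq:mult} defines $\mathrm{SOS}^t$. This is Lasserre's hierarchy~\cite{Las} with multipliers in the binary variables. Unlike the preceding hierarchies, it benefits from a small range, though only after about $\sqrt M$ levels.

\begin{theorem}[Sum-of-squares error]\label{thm:sos}
In the Hamming setting with \textup{(B1)} and \textup{(B2)}, for $1\le t\le M$,
\[
\gap(\mathrm{SOS}^t)\le\varepsilon\min\{L,\ 81(L+R)M/t^2\}.
\]
Conversely, there is an absolute constant $c_0>0$ such that, whenever $R\ge L$, $1\le t\le c_0M$ and $0<\varepsilon\le1$, some such instance with linear recourse satisfies
\[
\gap(\mathrm{SOS}^t)\ge c_0\,\varepsilon\min\{L,\ RM/t^2\}.
\]
This instance has $M^{O(1+t^2/M)}$ recourse variables.
\end{theorem}
\begin{proof}
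Deferred to Appendix~\ref{app:proofs}.
\end{proof}

\section{Sample-Centered Approximations}\label{sec:new}

A Lov\'asz-Schrijver round uses up a level even on the branch where a coordinate agrees with the sample. On that branch the adversary pays no transport cost. We count only the branches on which it does pay, by conditioning on the \emph{first $t$ disagreements} with the sample.

For $J\subseteq[M]$ with $|J|\le t$, let $\zeta^{iJ}$ be $\hx$ with the coordinates in $J$ flipped. Let $U(J)=\{j\in[M]:j>\max J\}$ if $|J|=t$, where $\max\emptyset=0$, and let $U(J)=\emptyset$ otherwise. Define
\[
\Z_{iJ}=\{z\in\Z_i^0:\ \xi_j=\zeta_j^{iJ}\text{ for all }j\notin U(J)\},\qquad
\D_i^t=\operatorname{cl\,conv}\bigcup_{|J|\le t}\Z_{iJ}.
\]
Every point of $\Z_i$ lies in one of the blocks $\Z_{iJ}$, and each block of level $t+1$ is contained in a block of level $t$. Therefore
\[
\Z_i^0=\D_i^0\supseteq\D_i^1\supseteq\dots\supseteq\D_i^M=\operatorname{cl\,conv}\Z_i.
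\]
The inner problem in~\eqref{eq:relax} separates into $\sum_{r\le t}\binom Mr$ conic programs, none larger than the continuous relaxation.

For the $p$-norm and an integer $K\ge1$, we also define a refinement $\D^{t,K}$. Replace each block with $|J|=t$ by $K+1$ slices, indexed by $r=0,\dots,K$. On slice $r$, require the affine function $\sum_{j\in U(J)}|\xi_j-\hx_j|$ to equal $r$ if $r<K$, and to be at least $K$ if $r=K$. Then add the cut $\tau\ge(t+r)^{1/p}$ to slice $r$. No point of $\Z_i$ is lost.

\begin{theorem}[Dimension-free approximation quality]\label{thm:main}
Suppose that \textup{(B2)} holds and $1\le t\le M$.
\begin{enumerate}
\item[(i)] For any support and norm, let $\gamma_t$ be the least norm of a vector in $[-1,1]^M$ with at least $t$ entries equal to $\pm1$. Then $\gap(\D^t)\le\varepsilon R/\gamma_t$. Moreover, $\gap(\D^t)=0$ if~\eqref{eq:dual} has a minimizer with $\alpha\ge R/\gamma_t$.
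\item[(ii)] In the Hamming setting with \textup{(B1)},
\[
\gap(\D^t)\le L\varepsilon\min\Big\{\frac{R}{R+tL},\ 1-\frac tM\Big\}.
\]
\item[(iii)] Let $\Xi=\{0,1\}^M$ carry the $p$-norm, $1\le p<\infty$, and let \textup{(B1)} hold with $L=R/K$. Then
\[
\gap(\D^{t,K})\le\Delta_t:=R\min\Big\{1,\ \frac{\varepsilon}{(t+K)^{1/p}}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:proofs}.
\end{proof}

For the $p$-norm we have $\gamma_t=t^{1/p}$. Part~(i) then gives exactness at a fixed positive radius as soon as $t\ge(R/\alpha)^p$, where $\alpha>0$ is an optimal multiplier in~\eqref{eq:dual}.

\begin{remark}[Single-stage formulation]
In the Hamming setting, suppose that $\Qb(x,\xi)=\inf_{y\in F(x)}\psi(\xi,y)$, where $F(x)$ is convex, $\psi(\xi,y)=\psi_0(y)+\sum_j\xi_j\psi_j(y)$, and each $\psi_j$ is affine. Applying the minimax theorem on each face of the cube shows that $v(\D^t)$ is the infimum of $c(x)+\alpha\varepsilon+\frac1N\sum_i\theta_i$ subject to $x\in\mathcal X$, $\alpha\ge0$ and
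\[
y^{iJ}\in F(x),\qquad
\theta_i\ge\psi(\zeta^{iJ},y^{iJ})-\alpha|J|+\sum_{j\in U(J)}\big[(1-2\hx_j)\psi_j(y^{iJ})-\alpha\big]_+
\]
for all $i\in[N]$ and $|J|\le t$. Thus the recourse adapts to the first $t$ changes and pays for the others without adapting.
\end{remark}

\subsection{Optimality and comparison}

Appendix~\ref{app:complexity} shows that, under the Strong Exponential Time Hypothesis, the error $\Delta_t$ cannot be improved by a constant factor in time $M^{t+1-\eta}$. Any method that beats the guarantee of level $t$ must therefore pay essentially the cost of level $t+1$. Table~\ref{tab:summary} compares the hierarchies.

\begin{table}[htbp]
\centering
\caption{The Hamming setting with $R=KL$, integer $K\ge1$ and $0<\varepsilon\le1/2$. The sum-of-squares row assumes $t\le c_0M$, $\delta<c_0$, and $M$ large compared with $K/\delta$.}\label{tab:summary}
\begin{tabular}{lll}
\toprule
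Hierarchy&Worst-case error at level $t$&Level for error $\delta L\varepsilon$\\
\midrule
$\mathrm{LS}$, $\mathrm{LS}_+$, $\mathrm{SA}$&exactly $L\varepsilon(1-t/M)$&$\lceil(1-\delta)M\rceil$\\
$\mathrm{SOS}$&$\Theta(L\varepsilon\min\{1,KM/t^2\})$&$\Theta(\sqrt{KM/\delta})$\\
Sample-centered&at most $L\varepsilon K/(K+t)$&at most $\lceil K(1/\delta-1)\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

Lift-and-project approximations of~\eqref{eq:dro} are consistent for every vanishing radius. In the Hamming setting with fixed $R/L$, reducing their worst-case error by a large constant factor takes $\Theta(M)$ Lov\'asz-Schrijver or Sherali-Adams levels, or $\Theta(\sqrt M)$ sum-of-squares levels. A constant number of sample-centered levels suffices, and their tradeoff is conditionally optimal among all algorithms. These are worst-case results; we have not compared the hierarchies numerically. Exact errors of the classical hierarchies under other norms remain open.

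\appendix

\section{Further discussion of Example~\ref{ex:two}}\label{app:example}

All our lower bounds use \emph{selection instances}. These have no first-stage decision, support $\{0,1\}^M$, a single sample $0$, and loss
\[
\Q(\xi)=\min\Big\{\sum_la_l(\xi)y_l:\ y\ge0,\ \sum_ly_l\ge1\Big\}=\min_la_l(\xi).
\]
The \emph{pieces} $a_l$ are finitely many affine functions that are nonnegative on $[0,1]^M$. Assumptions (A1) and (A2) hold. The representation of~\cite[Corollary~1]{SEK} is
\[
\mathcal S=\{(\xi,\lambda):\xi\in[0,1]^M,\ 0\le\lambda\le a_l(\xi)\text{ for all }l\},\qquad g=\lambda,
\]
so $\Qb=\min_la_l$ on $[0,1]^M$. Condition (B1) holds if every coefficient of $\xi$ in every piece lies in $[-L,L]$.

\begin{lemma}\label{lem:fool}
Consider a selection instance with the $1$-norm. Let $\tilde\zeta$ be a random binary vector with $\E|\tilde\zeta|\le\varepsilon$, and let $\lambda:\{0,1\}^M\to\mathbb R_+$ satisfy
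\begin{equation}\label{eq:fool}
\E\big[\chi(\tilde\zeta)\big(a_l(\tilde\zeta)-\lambda(\tilde\zeta)\big)\big]\ge0\qquad\text{for all $l$ and all }\chi\in\mathcal F.
\end{equation}
Then relaxation~\eqref{eq:mult} has value at least $\E\lambda(\tilde\zeta)$. If $\mathcal F$ is the family defining $\mathrm{SA}^t$, the same is true of $\mathrm{LS}^t$ and $\mathrm{LS}^t_+$.
\end{lemma}
\begin{proof}
Set $\ell(\chi)=\E[\chi(\tilde\zeta)\,(1,\tilde\zeta,\lambda(\tilde\zeta),|\tilde\zeta|)]$. By~\eqref{eq:fool}, $\ell(\chi)\in\C$ for $\chi\in\mathcal F$. The point given by $\ell(1)$ has $\tau\le\varepsilon$, so the objective of~\eqref{eq:relax} is at least $\E\lambda(\tilde\zeta)$ for every $\alpha\ge0$.

For the last claim, induct on $r$ to show that $\ell(\chi)$ survives $r$ semidefinite rounds whenever $\chi$ indicates a subcube fixing at most $t-r$ coordinates. The required decomposition is $\ell(\chi)=\ell(\chi(1-\zeta_j))+\ell(\chi\zeta_j)$. The associated matrix $\E[\chi(\tilde\zeta)(1,\tilde\zeta)(1,\tilde\zeta)^\top]$ is symmetric and positive semidefinite.
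\end{proof}

Example~\ref{ex:two} is a selection instance with $L=1$ and $R=1/2$. Let $\tilde\zeta$ equal each $\one_j$ with probability $\varepsilon/M$, and $0$ otherwise. Put
\[
\lambda(0)=M+\frac{\varepsilon(1-t/M)}{1-\varepsilon}\le M+1,\qquad\lambda(\zeta)=M\quad(\zeta\ne0).
\]
On the support of $\tilde\zeta$, the inequality $\lambda\le a_l$ can fail only for the piece $M+|\xi|$ at the point $0$. For this piece and a subcube fixing $r\le t$ coordinates to zero, the left side of~\eqref{eq:fool} is $\varepsilon(1-r/M)-\varepsilon(1-t/M)\ge0$. Lemma~\ref{lem:fool} gives a value of at least $M+\varepsilon(1-t/M)$. The upper bound in Theorem~\ref{thm:ls} gives equality.

\section{Complexity analysis}\label{app:complexity}

The Strong Exponential Time Hypothesis (SETH) asserts that for every $\eta>0$ there is a $d$ such that $d$-SAT on $n$ variables cannot be decided in time $O(2^{(1-\eta)n})$. The Exponential Time Hypothesis (ETH) asserts that, for some $\eta>0$, $3$-SAT cannot be decided in time $O(2^{\eta n})$; see~\cite{IP}.

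We consider rational instances with linear recourse, support $\{0,1\}^M$, one sample and no first-stage decision. Let $\beta\ge\log M$ bound the encoding length of $(q_0,W_0,h)$ and of each triple $(Q\one_j,W_j,T\one_j)$. An algorithm \emph{has error $\Delta$} if it returns a number in $[v^\star,v^\star+\Delta]$.

\begin{theorem}[Optimality among all algorithms]\label{thm:hard}
Fix rationals $L,\varepsilon>0$ and constants $\delta,\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] Fix integers $t,K\ge1$ and a $p$-norm with $p<\infty$, and put $R=KL$. Under SETH, no algorithm running in time $M^{t+1-\eta}\beta^{O(1)}$ has error $(1-\delta)\Delta_t$ on all instances satisfying \textup{(B1)} and \textup{(B2)}.
\item[(ii)] Let $p=1$ and $\varepsilon\le1$. Under ETH, no polynomial-time algorithm has error $(1-\delta)L\varepsilon$ on all instances satisfying \textup{(B1)}.
\end{enumerate}
Both statements hold even for nonnegative losses that are nondecreasing in $\xi$.
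\end{theorem}

\begin{proof}
Put $k=t+K$, and fix an integer $B\ge k$ with $R\varepsilon B^{-1/p}\le\delta\Delta_t/2$. We transform a $d$-CNF formula on $n$ variables into a selection instance.

\emph{Encoding.} Fix a field $\mathbb F$ of size $2^b\ge k$ and $k$ distinct points in it. After adding $O(1)$ unused variables, write $n=mb(t+1)$ and split the variables into $m$ equal groups. Identify the assignments of a group with the polynomials over $\mathbb F$ of degree at most $t$. Evaluation at the $k$ points turns a full assignment $\vartheta$ into an $m\times k$ matrix with one row per group. Denote its columns by $\vartheta^1,\dots,\vartheta^k\in\mathbb F^m$. By interpolation, any prescribed values in $t+1$ positions of a row arise from exactly one assignment of that group.

The coordinates of $\xi$ are indexed by the pairs $(j,s)\in[k]\times\mathbb F^m$. Hence $M=k\,2^{n/(t+1)}$.

\emph{Pieces.} Consider pairs $(I,A)$ with $I\subseteq[m]$, $|I|\le d\binom B{t+1}$ and $A\subseteq[k]\times\mathbb F^I$. A subscript $I$ denotes restriction to the rows in $I$. Call $(I,A)$ \emph{valid} if the following holds: whenever $\vartheta$ satisfies all clauses whose variables lie in the groups in $I$, at most $t$ indices $j$ have $(j,\vartheta^j_I)\in A$.

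There are polynomially many pairs in $n$. Validity involves only $O(1)$ variables, so it can be checked in polynomial time. The pieces of our instance are the constant $R$ and, for each valid pair,
\[
a_{I,A}(\xi)=L\sum_{(j,s):\,(j,s_I)\notin A}\xi_{(j,s)}.
\]
The pair $(\emptyset,\emptyset)$ is valid, so $\Q(0)=0$. Thus (B1) and (B2) hold, and the loss is nonnegative and nondecreasing. We have $\beta=n^{O(1)}$, and the construction takes time $Mn^{O(1)}$.

\emph{Satisfiable formulas.} Let $\vartheta$ satisfy the formula, and let $\zeta$ indicate the $k$ pairs $(j,\vartheta^j)$. Validity gives $a_{I,A}(\zeta)\ge L(k-t)=R$ for every valid pair, so $\Q(\zeta)=R$. Moving mass $\min\{1,\varepsilon k^{-1/p}\}$ to $\zeta$ shows that $v^\star\ge\Delta_t$.

\emph{Unsatisfiable formulas.} Let $\zeta$ indicate a set $S$ of at most $B$ pairs. We claim that $\Q(\zeta)=0$. Each $V\subseteq S$ consisting of $t+1$ pairs with distinct first entries determines an assignment $\vartheta_V$ with those columns. For each such $V$, choose a clause violated by $\vartheta_V$. Let $I$ be the set of groups met by the chosen clauses, and let $A=\{(j,s_I):(j,s)\in S\}$.

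Suppose that an assignment $\vartheta$ has $(j,\vartheta_I^j)\in A$ for $t+1$ indices $j$. By interpolation, it coincides with some $\vartheta_V$ on all groups in $I$. It therefore violates the clause chosen for $V$. Hence $(I,A)$ is valid, and $a_{I,A}(\zeta)=0$ proves the claim.

A distribution in $\mathcal P$ gives mass at most $\varepsilon B^{-1/p}$ to points with more than $B$ ones. So $v^\star\le\delta\Delta_t/2$.

\emph{Conclusion.} An algorithm with error $(1-\delta)\Delta_t$ returns at least $\Delta_t$ in the first case and at most $(1-\delta/2)\Delta_t$ in the second. In~(i), it would decide $d$-SAT in time $2^{(1-\eta/(t+1))n}n^{O(1)}$ for every $d$, contradicting SETH.

For~(ii), suppose that the running time is $O((M\beta)^a)$ with $a\ge1$. Given any $t$, choose $K$ with $K/(t+K)\ge1-\delta/2$. Then $(1-\delta)L\varepsilon\le(1-\delta/2)\Delta_t$. The reduction, with $\delta/2$ in place of $\delta$, decides $3$-SAT in time $2^{an/(t+1)}n^{O(1)}$. Since $t$ is arbitrary, this contradicts ETH.
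\end{proof}

\begin{corollary}[Exact exponent]\label{cor:exponent}
Fix $L$, $0<\varepsilon\le1$, $\delta\in(0,1)$ and $R=KL$ with $K$ an integer, and let $p=1$. Suppose that $t=\lceil K(1/\delta-1)\rceil\ge2$. On the instances above that satisfy \textup{(B1)} and \textup{(B2)}, error $\delta L\varepsilon$ is achievable in time $M^t\beta^{O(1)}$. Under SETH, it is not achievable in time $M^{t-\eta}\beta^{O(1)}$ for any $\eta>0$.
\end{corollary}
\begin{proof}
We have $\Delta_t\le\delta L\varepsilon<\Delta_{t-1}$, so the lower bound is Theorem~\ref{thm:hard}(i) with $t-1$ in place of $t$.

For the upper bound, restrict the maximum in~\eqref{eq:dual} to points within distance $t$ of the sample. Denote this maximum by $\underline\sigma(\alpha)$ and the resulting optimal value by $\underline v\le v^\star$. Computing $\underline v$ takes $O(M^t)$ linear programs of size $\beta^{O(1)}$, followed by a minimization over $\alpha$ with at most $t+1$ linear pieces.

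Let $\zeta$ be at distance $t+r$ from the sample. Applying (B1) at a point that keeps $t$ of its disagreements, and also (B2), gives
\[
\Q(\zeta)-\alpha(t+r)\le\underline\sigma(\alpha)+\min\{Lr,R\}\le\underline\sigma(\alpha)+\frac{R}{t+K}(t+r).
\]
Increasing $\alpha$ by $R/(t+K)$ shows that $v^\star\le\underline v+\Delta_t$. The algorithm returns $\underline v+\Delta_t$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:calm}]
In the penalty representation, apply weak duality at $(y,y')=(y,\zeta)$, where the penalty equals $\rho\norm{\xi-\zeta}_1$. In the indicator representation, apply it at $y$ and use $\zeta^\top f(y)=0$.

In the linearized representation, put $H=\Lambda-\lambda\zeta^\top$. The inequalities in~\eqref{eq:mcc} give $\lambda\ge0$ and $|H_{lj}|\le\bar\lambda_l|\xi_j-\zeta_j|$. Feasibility of $y$ and the conic constraint in~\eqref{eq:mcc} then yield
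\[
g_x\le\lambda^\top W(\zeta)y+\langle T(x),H\rangle\le q(\xi)^\top y+\sum_j(T(x)\one_j-W_jy)^\top H\one_j .
\]
In all cases, conclude with $q(\xi)^\top y\le q(\zeta)^\top y+\norm{Q^\top y}_\infty\norm{\xi-\zeta}_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
On the simplex of distributions on $\Xi$, define $\varphi_x(\mathbb P)=c(x)+\E_{\mathbb P}\Q(x,\tilde\xi)$ and $\varphi=\inf_x\varphi_x$. Each function $c+\Q(\cdot,\zeta)$ is finite and convex on a bounded set, so it is bounded below. Thus $\varphi$ is finite and concave. Such a function on a simplex is lower semicontinuous~\cite[Theorem~10.2]{Roc}. The sets $\{\varphi_x<\varphi+\eta/2\}$ therefore form an open cover of the simplex. Let $\mathcal X_\eta$ index a finite subcover.

For each $(x,\zeta)\in\mathcal X_\eta\times\Xi$, choose an $\eta/2$-optimal recourse decision. Lemma~\ref{lem:calm} and equivalence of norms give one constant $L_\eta$ such that
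\[
\Qb(x,\xi)\le\Q(x,\zeta)+\eta/2+L_\eta\norm{\xi-\zeta}
\]
for all these pairs and all $\xi$. Given the empirical distribution $\hat{\mathbb P}_N$, pick $x\in\mathcal X_\eta$ whose set contains it, and take $\alpha=L_\eta$ in~\eqref{eq:relax}. This gives $v(\mathcal R)\le\varphi(\hat{\mathbb P}_N)+\eta+L_\eta\varepsilon$. Finally, $\varphi(\hat{\mathbb P}_N)\le v^\star$.
\end{proof}

The remaining upper bounds share one argument. Fix $x$, $\alpha\ge0$ and $i$, and define the \emph{excess}
\[
\Phi(z)=g_x(\xi,w)-\alpha\tau-\sigma_i(x,\alpha).
\]
It is affine in $z$ and nonpositive on $\Z_i$. Our hierarchies are invariant under the substitutions $\xi_j\mapsto1-\xi_j$, so we may assume $\hx=0$ when bounding $\Phi$. We extend $\Phi$ linearly from $\{1\}\times\Z_i^0$ to $\C$.

\begin{lemma}\label{lem:excess}
\begin{enumerate}
\item[(a)] Let $\Gamma,\Gamma'\ge0$. If $\Phi\le\Gamma\tau+\Gamma'$ on $\mathcal R_i$ for all $x,\alpha,i$, then $\gap(\mathcal R)\le\Gamma\varepsilon+\Gamma'$.
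\item[(b)] Under \textup{(B2)}, every $(u,z)\in\C$ satisfies $\Phi\le Ru-\alpha\tau\le Ru$.
\item[(c)] Let $\Xi=\{0,1\}^M$ carry a $p$-norm, and assume \textup{(B1)}. If $(u,z)\in\C$ has $\xi_j=u$ for all $j\in J$, then $\Phi\le L\sum_{j\notin J}\xi_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), compare~\eqref{eq:relax} at $(x,\alpha+\Gamma)$ with~\eqref{eq:dual} at $(x,\alpha)$.

For (b) and (c), first let $u=0$. Then $z$ is a recession direction of $\Z_i^0$, so $\xi=0$ and $\tau\ge0$. Moreover, $g_x$ does not increase along $z$, because $\Q(x,0)$ is finite. Hence $\Phi\le-\alpha\tau\le0$.

Otherwise, rescale so that $u=1$. Part (b) follows from $\Q(x,0)\le\sigma_i$. For (c), we have $\tau\ge\norm{\one_J}$, and so
\[
g_x\le\Q(x,\one_J)+L\sum_{j\notin J}\xi_j\le\sigma_i+\alpha\tau+L\sum_{j\notin J}\xi_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Let $z\in\mathcal R_i$ and $S\subseteq[M]$ with $|S|=t$. Then $(1,z)$ is a sum of points of $\C$ that have $\xi_j\in\{0,u\}$ for all $j\in S$. For $\mathrm{SA}^t$, apply $\ell$ to the indicators of the $2^t$ subcubes that fix $S$. For the other two hierarchies, split successively on the coordinates in $S$. Earlier conditions $\xi_j=0$ or $\xi_j=u$ pass to the summands because $0\le\xi_j\le u$ on $\C$.

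Summing Lemma~\ref{lem:excess}(c) over these points gives $\Phi(z)\le L\sum_{j\notin S}\xi_j$. Averaging over $S$ gives $\Phi(z)\le L(1-t/M)\tau$.

Next, take a summand with $u>0$ and rescale it to $u=1$. Round its coordinates independently to a binary vector $\tilde\zeta$ with mean $\xi$. By (B1),
\[
g_x\le\E\Q(x,\tilde\zeta)+L\sum_{j\notin S}2\xi_j(1-\xi_j)\le\sigma_i+\alpha|\xi|+\frac{L(M-t)}2 .
\]
Summands with $u=0$ have $\Phi\le0$. Therefore $\Phi(z)\le L(M-t)/2$ as well. Lemma~\ref{lem:excess}(a), applied to each of the two estimates, proves the upper bound.

For equality, take the selection instance with one piece $L\norm{\xi-\zeta}_1$ for each binary $\zeta$. These functions are affine on the cube, and $v^\star=0$. Let $\tilde\zeta$ have independent coordinates with mean $\theta=\min\{\varepsilon/M,1/2\}$, and let $\lambda=L(M-t)\theta$ be constant. After conditioning on at most $t$ coordinates, each other coordinate differs from $\zeta_j$ with probability at least $\theta$. Thus~\eqref{eq:fool} holds, and Lemma~\ref{lem:fool} gives equality. The last assertion follows from Appendix~\ref{app:example} after multiplying the costs by $L$.
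\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}, upper bound]
The bound $L\varepsilon$ follows from Lemma~\ref{lem:excess} with $J=\emptyset$. Put $k=\lfloor t^2/(81M)\rfloor$. If $k=0$, nothing more is needed. Otherwise $1\le k\le M$, and it suffices to prove $\Phi\le(L+R)\tau/(k+1)$ on $\mathrm{SOS}^t_i$.

Fix a feasible map $\ell$. Write $\Phi(\chi)=\Phi(\ell(\chi))$ and $s_J=\sum_{j\notin J}\zeta_j$. For $\chi\in\Sigma_t$, Lemma~\ref{lem:excess} and the definition of $\C$ give
\begin{equation}\label{eq:rules}
0\le u(\chi s_J)\le\tau(\chi),\qquad\Phi(\chi)\le Ru(\chi),\qquad
\Phi(\chi)\le Lu(\chi s_J)\ \text{ if }\zeta_j\chi=\chi\text{ for all }j\in J.
\end{equation}

We use three facts about the cones $\Sigma_m$. First, $\Sigma_m\Sigma_{m'}\subseteq\Sigma_{m+m'}$. Second, $s_J^{\underline r}\in\Sigma_r$, since it is a nonnegative combination of multilinear monomials of degree $r$. Third, if a univariate polynomial $P$ of degree at most $2m+1$ is nonnegative on $[0,n]$, where $n>0$ and $n\ge M-|J|$, then $P(s_J)\in\Sigma_{m+1}$. Indeed, the Markov-Luk\'acs theorem writes $P(s)=sP_1(s)+(n-s)P_2(s)$, with $P_1,P_2$ sums of squares of polynomials of degree at most $m$. Both $s_J$ and $n-s_J$ lie in $\Sigma_1$.

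\emph{Search polynomials.} Let $T_m$ denote the Chebyshev polynomial of degree $m$. For $b\in[k]$, put
\[
m_b=\big\lceil\sqrt{M/b}\,\big\rceil,\qquad f_b(s)=T_{m_b}\Big(1-\frac{2s}b\sin^2\frac\pi{4m_b}\Big).
\]
Also put
\[
m_0=\big\lceil\sqrt{Mk}\,\big\rceil,\qquad f_0(s)=T_{m_0}\Big(\frac{M+1-2s}{M-1}\Big)\Big/\,T_{m_0}\Big(\frac{M+1}{M-1}\Big).
\]
For $0\le b\le k$ we have $f_b(0)=1$ and $|f_b|\le1$ on $[0,M]$. For $b\ge1$ we have $f_b(b)=0$. The denominator of $f_0$ is at least $\frac12\big(\frac{\sqrt M+1}{\sqrt M-1}\big)^{m_0}\ge\frac12e^{2\sqrt k}$. Hence
\begin{equation}\label{eq:small}
f_0^2\le4e^{-4\sqrt k}\le\frac1{k+1}\qquad\text{on }[1,M].
\end{equation}
With the polynomial $h_b(s)=(1-f_b(s)^2)/s$, we obtain
\begin{equation}\label{eq:split}
1=f_b(s_J)^2+\sum_{j\notin J}\zeta_jh_b(s_J).
\end{equation}
Every term on the right lies in $\Sigma_{m_b+1}$.

\emph{A partition of unity.} Grow a tree of pairs $(J,\chi)$ from the root $(\emptyset,1)$, in rounds $b=k,k-1,\dots,0$. In round $b$, each current node receives a \emph{miss} child $(J,\chi f_b(s_J)^2)$ and, for each $j\notin J$, a \emph{hit} child $(J\cup\{j\},\chi\zeta_jh_b(s_J))$.

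By~\eqref{eq:split}, the weights $\chi$ at each depth sum to one. Each weight vanishes unless $\zeta_j=1$ for all $j\in J$. All weights lie in $\Sigma_D$, where $D=\sum_{b=0}^k(m_b+1)$, and
\[
D+k+1\le3\sqrt{Mk}+3k+3\le9\sqrt{Mk}\le t.
\]

\emph{Leaves ending in a miss.} Let $(J,\chi)$ be the parent of such a leaf. By~\eqref{eq:small} and the third fact with $n=M-1$,
\[
\chi s_J\Big(\frac1{k+1}-f_0(s_J)^2\Big)=\sum_{j\notin J}\chi\zeta_j\Big(\frac1{k+1}-f_0(1+s_{J\cup\{j\}})^2\Big)\in\Sigma_{D+1}.
\]
Since $u$ is nonnegative on $\Sigma_t$, it follows from~\eqref{eq:rules} that the leaf has excess at most $L\tau(\chi)/(k+1)$. These leaves contribute at most $L\tau(1)/(k+1)$ in total.

\emph{Leaves ending in a hit.} Let $(J,\chi)$ be such a leaf, with $r$ misses on its path. Then $|J|=k+1-r$. Consider a miss that is preceded by $a$ other misses and occurs at a node with set $J'$. Its round is $b=k-a-|J'|\ge1$, and it contributes a factor $(s_{J'}-b)^2$ because $f_b(b)=0$. At points where $\zeta_j=1$ for all $j\in J$,
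\[
s_{J'}-b=s_J-(r-1-a),\qquad s_\emptyset-(k+1)=s_J-r.
\]
Extracting these factors for $a=0,\dots,r-1$ gives $\chi=\chi'\,(s_J^{\underline r})^2$ with $\chi'\in\Sigma_{D-r}$. Therefore
\[
\chi\,(s_\emptyset-k-1)=\chi'\,s_J^{\underline r}\,s_J^{\underline{r+1}}\in\Sigma_{D+r+1}\subseteq\Sigma_t .
\]
By~\eqref{eq:rules}, $(k+1)u(\chi)\le\tau(\chi)$, and so $\Phi(\chi)\le R\tau(\chi)/(k+1)$. These leaves contribute at most $R\tau(1)/(k+1)$ in total. Adding the two contributions completes the proof.
\end{proof}

For the lower bound we adapt the argument of~\cite[Lemma~11]{KSW}. It uses the Coppersmith-Rivlin theorem~\cite{CR}: there are absolute constants $c_1,c_2>0$ such that a polynomial of degree at most $D\le n$, bounded by $1$ in absolute value at $0,1,\dots,n$, is bounded by $c_1e^{c_2D^2/n}$ on $[0,n]$.

\begin{lemma}\label{lem:poly}
There is an absolute constant $A\ge66$ with the following property. Let $k$ be even, with $2A\le k\le M/A$. Let $P:\{0,1\}^M\to[0,1]$ have degree $D\le2\sqrt{Mk/A}$ and vanish when $|\zeta|<k/2$. Then the mean of $P$ over $\{|\zeta|=k\}$ is less than $\frac12\,8^{-k/2}$.
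\end{lemma}
\begin{proof}
A multilinear monomial of degree $r$ has mean $s^{\underline r}/M^{\underline r}$ over $\{|\zeta|=s\}$. So the mean of $P$ is a polynomial $G(s)$ of degree at most $D$, and it factors as $G(s)=s^{\underline{k/2}}G_1(s)$.

At the integers in $[33k,M]$ we have $|G_1|\le(32k)^{-k/2}$. This interval has length at least $M/2\ge D$. The Coppersmith-Rivlin theorem bounds $|G_1|$ by $(32k)^{-k/2}c_1e^{8c_2k/A}$ throughout it.

Map the interval affinely onto $[-1,1]$, so that $k$ goes to $1+\theta$ with $0<\theta\le128k/M$. By the extremal property of Chebyshev polynomials, passing to this point increases the bound by a factor of at most $T_D(1+\theta)\le e^{D\sqrt{2\theta}}\le e^{32k/\sqrt A}$. Thus
\[
G(k)\le8^{-k/2}\cdot c_12^{-k}\exp\big((8c_2/A+32/\sqrt A)\,k\big).
\]
For large $A$, the factor after $8^{-k/2}$ is less than $1/2$ for every $k\ge2A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sos}, lower bound]
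Put $c_0=1/(4A^2)$, $\kappa=\max\{1,t^2/M\}$ and $k=2\lceil A\kappa\rceil$. Since $1\le t\le c_0M$, we have $\kappa\le c_0M$. Consequently,
\[
2A\le k\le4A\kappa\le M/A,\qquad 2t+k/2\le2\sqrt{Mk/A}.
\]
Let $R'=\min\{R,L\kappa\}$. Then $R'\le Lk/4$ and $R'/\kappa\ge\min\{L,RM/t^2\}$.

Consider the constant piece $R'$ and, for each $J\subseteq[M]$ with $|J|=2k$, the pieces
\[
a_J(\xi)=L\sum_{j\notin J}\xi_j,\qquad a_J'(\xi)=L\sum_{j\in J}(1-\xi_j).
\]
Their minimum is zero at every binary point, since every subset of $[M]$ contains or is contained in some such $J$. Index all these pieces by $l$.

Let $\tilde\zeta$ be uniform on $\{|\zeta|=k\}$ with probability $\varepsilon/(2k)$, uniform on $\{0,1\}^M$ with probability $\varepsilon/M$, and zero otherwise. It has full support, and $\E|\tilde\zeta|=\varepsilon$. Let $V$ be the space of functions of degree at most $2t$ on $\{0,1\}^M$, and let $V_+$ be its polyhedral cone of nonnegative functions. We claim that the linear program
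\begin{equation}\label{eq:lp}
\min\Big\{\sum_l\E[a_l(\tilde\zeta)\chi_l(\tilde\zeta)]:\ \chi_l\in V_+,\ \sum_l\chi_l=1\Big\}
\end{equation}
has value at least $\varepsilon R'/(4k)$.

Suppose not. As all terms are nonnegative, some feasible solution makes the mean of $\sum_la_l\chi_l$ over $\{|\zeta|=k\}$ less than $R'/2$. Draw $\zeta$ uniformly from this set, and then draw $l$ with probability $\chi_l(\zeta)$. By Markov's inequality, $a_l(\zeta)<R'$ with probability more than $1/2$. Since $a_J'(\zeta)\ge Lk$, the chosen piece must then be some $a_J$, and $J$ must contain more than $3k/4$ of the ones of $\zeta$.

In this event, draw $k/2$ elements of $J$ without replacement. Each draw finds a one of $\zeta$ with conditional probability at least $(k/4)/(2k)=1/8$. Write $\chi_J$ for the weight of $a_J$, and define
\[
P(\zeta)=\sum_J\chi_J(\zeta)\binom{2k}{k/2}^{-1}\sum_{I\subseteq J,\,|I|=k/2}\ \prod_{j\in I}\zeta_j .
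\]
Then $P$ has mean at least $\frac12\,8^{-k/2}$ on $\{|\zeta|=k\}$. It takes values in $[0,1]$, has degree at most $2t+k/2$, and vanishes when $|\zeta|<k/2$. This contradicts Lemma~\ref{lem:poly} and proves the claim.

Duality in~\eqref{eq:lp} gives a linear functional on $V$. Because $\tilde\zeta$ has full support, this functional can be written as $\chi\mapsto\E[\omega(\tilde\zeta)\chi(\tilde\zeta)]$ for some function $\omega$. It satisfies
\[
\E\omega(\tilde\zeta)\ge\frac{\varepsilon R'}{4k},\qquad
\E\big[\chi(\tilde\zeta)\big(a_l(\tilde\zeta)-\omega(\tilde\zeta)\big)\big]\ge0\quad\text{for all $l$ and all }\chi\in V_+\supseteq\Sigma_t.
\]
Let $C=\max|\omega|$, and take the selection instance with pieces $C+a_l$. It satisfies (B1) and (B2), has $M^{O(k)}$ pieces, and has $v^\star=C$. Lemma~\ref{lem:fool} with $\lambda=C+\omega$ gives
\[
\gap(\mathrm{SOS}^t)\ge\frac{\varepsilon R'}{16A\kappa}\ge c_0\,\varepsilon\min\{L,RM/t^2\}.\qedhere
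\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Affine inequalities pass to closed convex hulls, so it suffices to bound $\Phi$ on each block or slice. Blocks with $|J|<t$ are contained in $\Z_i$, where $\Phi\le0$. Consider a block with $|J|=t$.

(i) On this block $\tau\ge\gamma_t$. Lemma~\ref{lem:excess}(b) gives $\Phi\le[R/\gamma_t-\alpha]_+\tau$, and the error bound follows from Lemma~\ref{lem:excess}(a). If $\alpha\ge R/\gamma_t$, then $\Phi\le0$ on every block. The objectives of~\eqref{eq:relax} and~\eqref{eq:dual} then agree at $(x,\alpha)$, which proves exactness.

(ii) Put $r=\sum_{j\notin J}\xi_j\in[0,M-t]$, so that $\tau\ge t+r$. Parts (b) and (c) of Lemma~\ref{lem:excess} give
\[
\Phi\le\min\{Lr,R\}\le\frac{R}{R+tL}\,Lr+\frac{tL}{R+tL}\,R=\frac{LR}{R+tL}(t+r)\le\frac{LR}{R+tL}\,\tau .
\]
Also $\Phi\le Lr\le L(1-t/M)\tau$, because $r/(t+r)\le(M-t)/M$. Apply Lemma~\ref{lem:excess}(a) to both estimates.

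(iii) On slice $r$ we have $\Phi\le Lr$. This follows from Lemma~\ref{lem:excess}(c) if $r<K$, and from Lemma~\ref{lem:excess}(b) if $r=K$. The cut gives $\tau\ge(t+r)^{1/p}$, and $r/(t+r)^{1/p}$ is nondecreasing in $r$. Hence both $\Phi\le R$ and $\Phi\le R\tau/(t+K)^{1/p}$ hold. Lemma~\ref{lem:excess}(a) now gives $\gap(\D^{t,K})\le\Delta_t$.
\end{proof}

\end{document}
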